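# The Outer Radius of Pointedness of a Convex Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a pointed closed convex cone in a finite dimensional Hilbert space, with maximal angle $\theta$. Its distance to the nonpointed cones, in the bounded Pompeiu-Hausdorff metric, is known to be $\cos(\theta/2)$. We study its distance to the nonpointed cones that *contain* it. Iusem and Seeger showed that the two distances agree when $\theta$ is at most 120 degrees. We show that, in dimension at least three, they can differ for every larger angle. The second distance is then at most $1/(1-2\cos\theta)$. This bound is attained by a simplicial cone in sufficiently high dimension, and the least dimension in which it is attained is of order $1/(\theta-2\pi/3)$. In dimension at least four, an almost nonpointed cone can thus stay at distance $1/3$ from all nonpointed cones containing it, and the constant $1/3$ is optimal. For cones containing a $k$-dimensional subspace, we show that the corresponding dimension-free constant is less than $1$ and tends to $1$ with $k$.

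*Mathematics Subject Classification:* 47L07, 52A20, 52A55

## 1. Introduction

Let $H$ be a real Hilbert space of finite dimension $n\ge2$, with unit sphere $S_H$. The set $\Xi(H)$ of nonzero closed convex cones in $H$ is compact for the metric
$$\delta(K_1,K_2)=\sup_{\|z\|\le1}\big|\mathrm{dist}[z,K_1]-\mathrm{dist}[z,K_2]\big|.$$
When $K_1\subset K_2$, this number is the supremum of $\mathrm{dist}[z,K_1]$ over $z\in K_2\cap S_H$. Write $\mathcal M(H)$ for the set of cones in $\Xi(H)$ that contain a line. The *radius of pointedness*
$$\rho(K)=\min\{\delta(K,Q):Q\in\mathcal M(H)\}$$
was introduced by Iusem and Seeger [2]. It is governed by the maximal angle $\theta_{\max}(K)$ between unit vectors of $K$. A pair $(u,v)$ of unit vectors of $K$ forming this angle is called *antipodal*.

The main theorem of [3] states that, if $0<\theta_{\max}(K)\le2\pi/3$, then
$$\rho(K)=\cos\big(\theta_{\max}(K)/2\big)\tag{1}$$
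and $K+\mathbb R(u-v)$ is a nearest nonpointed cone. Proposition 5 of [3] shows that this particular cone may be farther away when the angle is larger. Formula (1) was later proved for all $K\in\Xi(H)$ in [4], so the value of $\rho$ does not see the threshold of 120 degrees.

The cone $K+\mathbb R(u-v)$ has, however, a property that $\rho$ ignores: it contains $K$. What does it cost to insist on this property? Define the *outer radius of pointedness*
$$\rho^{\rm out}(K)=\min\{\delta(K,Q):Q\in\mathcal M(H),\ Q\supset K\}.$$
We have not found this quantity in the literature. Clearly $\rho\le\rho^{\rm out}$, and the two radii vanish on the same cones. One might expect a better choice of line to remove the threshold, or at least to make $\rho^{\rm out}$ small when $\rho$ is small. Both expectations are wrong. Put
$$g(\theta)=\begin{cases}\cos(\theta/2)&\text{if }0<\theta\le2\pi/3,\\[2pt] \dfrac1{1-2\cos\theta}&\text{if }2\pi/3<\theta<\pi.\end{cases}$$

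**Theorem 1.** *Let $0<\theta<\pi$.*

(a) *If $K\in\Xi(H)$ has maximal angle $\theta$ and $(u,v)$ is an antipodal pair, then*
$$\rho^{\rm out}(K)\le\delta\big(K,K+\mathbb R(u-v)\big)\le g(\theta).$$

*Suppose now that $\theta>2\pi/3$, and let $c=-1-2\cos\theta\in\,]0,1[$.*

(b) *If $n\ge2\lceil1/c\rceil$, some simplicial cone $K$ with maximal angle $\theta$ satisfies $\rho^{\rm out}(K)=g(\theta)$. In particular, $n=4$ suffices when $\cos\theta\le-3/4$.*

(c) *If some $K\in\Xi(H)$ with maximal angle $\theta$ satisfies $\rho^{\rm out}(K)=g(\theta)$, then $n\ge\max\{4,\,2/(3c)\}$.*

(d) *If $n\ge3$, some cone $K$ with three generators and maximal angle $\theta$ satisfies $\rho^{\rm out}(K)>\rho(K)$.*

Thus 120 degrees is the exact threshold up to which a nearest nonpointed cone can always be chosen to contain $K$. Beyond it, the line $\mathbb R(u-v)$ is still optimal in the worst case over all dimensions. Notice that $g(\theta)$ tends to $1/3$, and not to $0$, as $\theta\to\pi$.

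This gap has a counterpart for subspaces. For $1\le k<n$, let $\rho_k(K)$ be the distance from $K$ to the cones of $\Xi(H)$ that contain a $k$-dimensional subspace. Let $\rho_k^{\rm out}(K)$ be the distance to those among them that also contain $K$.

**Theorem 2.** *Let $1\le k<n$.*

(a) *Every $K\in\Xi(H)$ satisfies*
$$[\rho_k^{\rm out}(K)]^2\le\Big(\frac k{k+2}\Big)^2+4[\rho_k(K)]^2.$$

(b) *If $n\ge2k+2$, there are cones $K_\varepsilon\in\Xi(H)$ such that, as $\varepsilon\downarrow0$,*
$$\rho_k(K_\varepsilon)\to0\quad\text{and}\quad\liminf\rho_k^{\rm out}(K_\varepsilon)\ge\frac{\sqrt{k+1}-1}{\sqrt{k+1}+1}.$$

## 2. Link to Sections of Thin Cones

Let $K^+=\{y:\langle x,y\rangle\ge0\ \ \forall x\in K\}$ be the dual cone. Walkup and Wets [7] proved that $K\mapsto K^+$ is an isometry for $\delta$. Hence, for any subspace $L$,
$$\delta\big(K,\mathrm{cl}(K+L)\big)=\delta\big(K^+,K^+\cap L^\perp\big).\tag{2}$$
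So $\rho_k^{\rm out}(K)$ is the least error made by replacing $C=K^+$ with one of its own linear sections of codimension $k$.

Consider a conic constraint $y\in C$ in which $C$ is almost flat. It is natural to remove the thin directions by imposing linear equations. Projecting $C$ onto a nearby subspace produces a small error, but may create infeasible points. Taking a section preserves feasibility, and our theorems measure the price of this guarantee.

For a solid cone $C\ne H$, the number $\omega=\pi-\theta_{\max}(C^+)$ is the least thickness of a lune containing $C\cap S_H$, that is, its spherical thickness [6]. By Theorem 1, $C$ has a hyperplane section within distance $\sin(\omega/2)$ if $\omega\ge\pi/3$, and within distance $1/(1+2\cos\omega)$ if $\omega<\pi/3$. Neither bound can be improved uniformly in the dimension.

## 3. An equivalent expression for the outer radius

For $z\in S_H$, put $d_K(z)=\delta(K,\mathrm{cl}(K+\mathbb Rz))$. Then
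$$\rho^{\rm out}(K)=\min_{z\in S_H}d_K(z).$$
For $d>0$, introduce the quadratic form
$$\Phi_d(x,y)=\|x\|^2+2\langle x,y\rangle+d^2\|y\|^2.$$

**Lemma 1.** *One has $d_K(z)\le d$ if and only if*
$$2|\langle z,x+y\rangle|\le1+\Phi_d(x,y)\qquad\forall x\in K,\ y\in K^+.\tag{3}$$

*Proof.* Recall that $\mathrm{dist}[h,K]=\max\{-\langle h,y\rangle:y\in K^+,\ \|y\|\le1\}$. Each point of $K+\mathbb Rz$ outside $K$ is a positive multiple of some $x\mp z$ with $x\in K$. Therefore $d_K(z)\le d$ means that
$$\langle\pm z-x,y\rangle\le d\,\|\pm z-x\|\,\|y\|\qquad\forall x\in K,\ y\in K^+.$$
Since $y$ can be rescaled, this is equivalent to $2\langle\pm z-x,y\rangle\le\|\pm z-x\|^2+d^2\|y\|^2$ for all such $x,y$. Expanding gives (3). □

The following notation is used through Section 5. For $0<\theta<\pi$, set
$$a=-\cos\theta,\quad\sigma=\cos(\theta/2),\quad s=\sin(\theta/2),\quad\tau=\sigma/s,\quad g=g(\theta),$$
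so that $2\sigma^2=1-a$ and $2s^2=1+a$. Unit vectors $u,v$ forming the angle $\theta$ can be written as
$$u=\sigma m+se,\qquad v=\sigma m-se,$$
with $m,e$ orthonormal. Put
$$p=sm-\sigma e,\qquad q=sm+\sigma e,\qquad W=\{m,e\}^\perp.$$
Then $p\perp u$ and $q\perp v$. We decompose vectors as $y=y_mm+y_ee+y_W$, and write $y_E=y-y_W$.

When $\theta>2\pi/3$, we have $c=2a-1$ and $g=1/(2a+1)<1/2$. With $r=s\sqrt{2c}$, direct calculation gives
$$1-2g=cg,\quad\sigma^2+cgs^2=ag,\quad\sigma^2+c^2g^2s^2=g^2,\quad1+r^2=a/g.\tag{4}$$
In particular, $g>\sigma$. For a unit vector $w\in W$, define
$$x(w)=\frac{cs\,u+\sigma r\,w}a,\qquad y(w)=\frac{\sigma(q-rw)}{ag}.$$
It follows from (4) that $x(w)\perp y(w)$ and
$$\|x(w)\|^2=\frac{cs^2}a,\qquad\Phi_g(x(w),y(w))=1,\qquad x(w)+y(w)=e+4\sigma s\,m-2\sigma r\,w.\tag{5}$$
Exchanging $u$ and $v$ exchanges $p$ and $q$, and replaces $e$ by $-e$. We denote the resulting vectors by $x'(w)$ and $y'(w)$.

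The next fact is known [1, 3].

**Lemma 2.** *Let $(u,v)$ be an antipodal pair of $K$, with angle $\theta\in\,]0,\pi[$. Then $p,q\in K^+$, and $|y_e|\le\tau y_m$ for all $y\in K^+$.*

*Proof.* The function $x\mapsto\langle u,x\rangle+a\|x\|$ is nonnegative on $K$ and vanishes at $v$. Its gradient at $v$, which is $u+av=2\sigma s\,q$, therefore lies in $K^+$. By symmetry, $p\in K^+$. The last assertion says that $\langle u,y\rangle\ge0$ and $\langle v,y\rangle\ge0$. □

**Proposition 1.** *Under the assumptions of Lemma 2, one has $d_K(e)\le g$. Moreover, if $\theta>2\pi/3$ and $(x,y)\in K\times K^+$ satisfies*
$$2\langle e,x+y\rangle=1+\Phi_g(x,y),$$
*then $(x,y)=(x(w),y(w))$ for some unit vector $w\in W$.*

*Proof.* Consider the linear map
$$Ty=2y_mm+y_W=y+\frac{\langle u,y\rangle p+\langle v,y\rangle q}{2\sigma s}.$$
It sends $K^+$ into $K^+\cap e^\perp$. Let $\mu=\max\{1/2,1-g\}$. Since $Ty\perp e$,
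$$1+\Phi_g(x,y)-2\langle e,x+y\rangle=\|e-x-y+\mu Ty\|^2+2\mu\langle x,Ty\rangle+\big(g^2\|y\|^2-\|y-\mu Ty\|^2\big).\tag{6}$$
The first two terms on the right are nonnegative on $K\times K^+$. For the third, note that
$$\|y-\mu Ty\|^2=y_e^2+(1-2\mu)^2y_m^2+(1-\mu)^2\|y_W\|^2.$$
If $\theta\le2\pi/3$, then $\mu=1/2\le g=\sigma$, while Lemma 2 gives $y_e^2\le\sigma^2\|y_E\|^2$. If $\theta>2\pi/3$, then $\mu=1-g$, and by (4) the third term equals $(1-g^2)(\tau^2y_m^2-y_e^2)$. In both cases it is nonnegative. Exchanging $u$ and $v$ gives the same conclusion for $-e$, and Lemma 1 yields $d_K(e)\le g$.

Suppose now that $\theta>2\pi/3$ and that all three terms vanish. Then
$$x=e-(y-\mu Ty),\qquad x\perp Ty,\qquad|y_e|=\tau y_m.$$
We have $y\ne0$, because $\langle e,p\rangle<0$ shows that $e\notin K$. The first two relations give $Ty\perp y-\mu Ty$, which reads $\|y_W\|^2=2cy_m^2$. They also give
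$$\langle e,y\rangle=\langle x,y\rangle+g^2\|y\|^2>0.$$
Hence $y=\lambda(q-rw)$ with $\lambda>0$ and $w\in W\cap S_H$, and
$$x=e-\lambda(\sigma e-cgs\,m-gr\,w).$$
By (4),
$$\langle x,p\rangle=\lambda ag-\sigma,\qquad\langle x,y\rangle=\lambda(\sigma-\lambda ag).$$
Both numbers are nonnegative, so $\lambda=\sigma/(ag)$. This gives $y=y(w)$ and $x=x(w)$. □

*Remark.* The case $\mu=1/2$ is a short proof of the upper estimate in the main theorem of [3]. The angle of 120 degrees enters through the comparison of $\sigma$ with $1/2$.

## 4. Two lemmas on extremal cones

We first construct a cone for which no line does better than $\mathbb R(u-v)$. It is an orthant stretched along two eigenspaces.

**Lemma 3.** *Let $2\pi/3<\theta<\pi$ and $n\ge2\lceil1/c\rceil$. There is a simplicial cone $K\subset\mathbb R^n$ with maximal angle $\theta$ such that $d_K(z)\ge g$ for every unit vector $z$.*

*Proof.* Put $M=\lceil1/c\rceil\ge2$, $N=M-1$ and $\nu=Nc$. Then $Mc\ge1$ and $1/2\le\nu<1$. We assume $n=2M$ until Step 4.

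*Step 1: the cone.* Split the indices into two blocks $I,J$ of size $M$. Let $\varepsilon_j$ be the standard basis vectors, and let $\mathbf 1_I,\mathbf 1_J$ be the indicator vectors of the blocks. Take
$$m=(\mathbf 1_I+\mathbf 1_J)/\sqrt n,\qquad e=(\mathbf 1_I-\mathbf 1_J)/\sqrt n.$$
Then $W$ consists of the vectors whose coordinates sum to zero on each block. Define a symmetric operator $B$, of norm $1$, by
$$Bm=m,\qquad Be=\tau e,\qquad Bw=\sqrt\nu\,w\quad(w\in W).$$
Let $K=B^{-1}\mathbb R^n_+$, so that $K^+=B\,\mathbb R^n_+$.

The vectors $Bu=\sigma(m+e)$ and $Bv=\sigma(m-e)$ are nonnegative, so $u,v\in K$. Each $x\in K$ satisfies $\tau|x_e|\le x_m$, and hence $|x_e|\le s\|x_E\|$. Since $(1-\tau^2)s^2=a$ and $1-\nu\le1/2<a$, any $x,\tilde x\in K$ satisfy
$$\begin{aligned}\langle x,\tilde x\rangle&=\langle Bx,B\tilde x\rangle+(1-\tau^2)x_e\tilde x_e+(1-\nu)\langle x_W,\tilde x_W\rangle\\&\ge-a\|x_E\|\|\tilde x_E\|-a\|x_W\|\|\tilde x_W\|\ \ge\ -a\|x\|\|\tilde x\|.\end{aligned}$$
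Thus $\theta_{\max}(K)=\theta$.

*Step 2: two families of test pairs.* Fix a vector $z=\zeta e+\eta m+w$, with $w\in W$ and $\zeta\ge0$. Write
$$\Psi(z;x,y)=2\langle z,x+y\rangle-\Phi_g(x,y),$$
and set
$$\xi=\eta m+\sqrt\nu\,w,\qquad\kappa=\frac{\zeta\sigma s\sqrt n}a,\qquad\lambda=\frac\kappa{gN},\qquad l=\frac{2ag\kappa}M.$$
Choose $i\in I$ with $w_i\le0$ and $i'\in J$ with $w_{i'}\ge0$. The projection of $\varepsilon_i$ onto $W$ is $f=\varepsilon_i-\mathbf 1_I/M$, and $\|f\|^2=N/M$. Let
$$x=\zeta\,x(f/\|f\|),\qquad\bar y=\zeta\,y(f/\|f\|).$$
Using $r/\|f\|=cs\sqrt{n/\nu}$, one finds
$$Bx=c\kappa\,\varepsilon_i,\qquad\bar y=\lambda B(\mathbf 1_I-\varepsilon_i).$$
In particular, $x\in K$ and $\bar y\in K^+$. By (5),
$$\Psi(z;x,\bar y)=\zeta^2+8\sigma s\zeta\eta+\frac{4ac\kappa}{\sqrt\nu}|w_i|.$$

Now let $y=\bar y+B\Delta$, where
$$\Delta_i=0,\qquad\Delta_j\ge-\lambda\ \ (j\in I),\qquad\Delta_j\ge0\ \ (j\in J).\tag{7}$$
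Then $y\in K^+$ and $y\perp x$. Hence
$$\Psi(z;x,y)=\Psi(z;x,\bar y)+2\langle\xi+B(\zeta e-g^2\bar y),\Delta\rangle-g^2\|B\Delta\|^2.$$
We have
$$B(\zeta e-g^2\bar y)=\zeta\tau e-g\kappa\Big(\frac{m+\tau^2e}{\sqrt n}-cf\Big),\qquad\frac{\zeta\tau}{\sqrt n}=\frac{a\kappa}{(1+a)M}.$$
The coordinates of this vector are therefore
$$\frac\kappa M\Big(\frac a{1+a}-\frac g{1+a}-gc\Big)=0\ \text{ on }I\setminus\{i\},\qquad-\frac{a\kappa(1+g)}{(1+a)M}=-l\ \text{ on }J.$$
Since $\|B\|=1$, we obtain
$$\Psi(z;x,y)\ge\zeta^2+8\sigma s\zeta\eta+\frac{4ac\kappa}{\sqrt\nu}|w_i|+2\langle\xi,\Delta\rangle-2l\sum_{j\in J}\Delta_j-g^2\|\Delta\|^2.\tag{8}$$

Exchange the two blocks and replace $z$ by $-z$. For each $\Delta'$ with
$$\Delta'_{i'}=0,\qquad\Delta'_j\ge-\lambda\ \ (j\in J),\qquad\Delta'_j\ge0\ \ (j\in I),\tag{9}$$
we get a pair $(x',y')\in K\times K^+$ such that
$$\Psi(-z;x',y')\ge\zeta^2-8\sigma s\zeta\eta+\frac{4ac\kappa}{\sqrt\nu}|w_{i'}|-2\langle\xi,\Delta'\rangle-2l\sum_{j\in I}\Delta'_j-g^2\|\Delta'\|^2.\tag{10}$$

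*Step 3: choice of $\Delta$ and $\Delta'$.* Put
$$\beta=\frac M{gN},\qquad\omega=\beta\Big(\xi-\frac\eta{\sqrt n}(\varepsilon_i+\varepsilon_{i'})\Big).$$
Then $\omega_i=\beta\sqrt\nu\,w_i\le0$ and $\omega_{i'}=\beta\sqrt\nu\,w_{i'}\ge0$. Define $\Delta,\Delta'$ by the requirements $\Delta-\Delta'=\omega$, $\Delta_i=\Delta'_{i'}=0$, and
$$\Delta_j=\max\{\omega_j,-\lambda\}\ \ (j\in I\setminus\{i\}),\qquad\Delta'_j=\max\{-\omega_j,-\lambda\}\ \ (j\in J\setminus\{i'\}).$$
Conditions (7) and (9) hold. Note that $g^2\le1/\beta$, because $g<1/2\le N/M$. Also $l\le\lambda/\beta=\kappa/M$, because $2ag<1$.

For $j\in I\setminus\{i\}$, we have $\omega_j^2=\Delta_j^2+\Delta_j'^2+2\lambda\Delta'_j$. Hence
$$2l\Delta'_j+g^2(\Delta_j^2+\Delta_j'^2)\le\omega_j^2/\beta.$$
For the index $i$,
$$2l\Delta'_i=\frac{4ac\kappa}{\sqrt\nu}|w_i|,\qquad g^2\Delta_i'^2\le\omega_i^2/\beta.$$
The symmetric estimates hold on $J$. Adding (8) and (10) now gives
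$$\begin{aligned}\Psi(z;x,y)+\Psi(-z;x',y')&\ge2\zeta^2+2\langle\xi,\omega\rangle-\|\omega\|^2/\beta\\&=2\zeta^2+\beta\big(\|\xi\|^2-\eta^2/M\big)\\&=2\zeta^2+\big(\eta^2+Mc\|w\|^2\big)/g\\&\ge2\zeta^2+\|z-\zeta e\|^2/g.\end{aligned}\tag{11}$$

*Step 4: conclusion.* If $n>2M$, replace $K$ by $K\times\mathbb R_+^{n-2M}$, which has the same maximal angle. Let $z''$ be the component of $z$ in the new factor. Extend $x,x'$ by zero, and extend $y,y'$ by the positive parts of $z''/g^2$ and $-z''/g^2$, respectively. This adds $\|z''\|^2/g^2$ to the left-hand side of (11), so the final inequality in (11) remains valid.

Suppose that $\|z\|=1$ and $d_K(z)\le d<g$, with $d>0$. We may assume $\zeta\ge0$, because $d_K$ is even. By Lemma 1,
$$\Psi(z;x,y)+\Psi(-z;x',y')\le2-(g^2-d^2)\big(\|y\|^2+\|y'\|^2\big).$$
Since $1/g>2$, comparison with (11) forces $z=e$ and $y=0$. But for $z=e$ we have $\Delta=0$ and $y=\bar y\ne0$, a contradiction. □

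The next lemma shows that the large dimension in this construction cannot be avoided.

**Lemma 4.** *Let $K\in\Xi(H)$ have maximal angle $\theta\in\,]2\pi/3,\pi[$. If $\rho^{\rm out}(K)=g$, then*
$$n\ge4\qquad\text{and}\qquad n\ge\frac{2a}{c(1+a)}.$$

*Proof.* Fix an antipodal pair, and consider the compact set
$$\Gamma=\{x+y:x\in K,\ y\in K^+,\ \Phi_g(x,y)=1\}.$$
Suppose that some $z\in S_H$ satisfies $|\langle z,h\rangle|\le t$ on $\Gamma$, with $0<t<1$. By homogeneity,
$$2|\langle z,x+y\rangle|\le1+t^2\Phi_g(x,y)\le1+\Phi_{tg}(x,y)$$
on $K\times K^+$. Lemma 1 gives $d_K(z)\le tg$, contrary to the assumption. Hence the convex hull of $\Gamma\cup-\Gamma$ contains the unit ball, and in particular $e$.

By Proposition 1 and Lemma 1, $|\langle e,h\rangle|\le1$ on $\Gamma$. Carathéodory's theorem, applied in the hyperplane $\langle e,\cdot\rangle=1$, expresses $e$ as a convex combination of at most $n$ points of $\Gamma\cup-\Gamma$ lying in that hyperplane. The equality case of Proposition 1 and formula (5) identify these points. We get
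$$e=\sum_{i\in I}\lambda_i(e+4\sigma s\,m-2\sigma r\,w_i)+\sum_{j\in J}\lambda_j(e-4\sigma s\,m+2\sigma r\,w_j).$$
Here $I,J$ are disjoint index sets with $|I|+|J|\le n$, the $w_i,w_j$ are unit vectors of $W$, and
$$x_i:=x(w_i)\in K,\qquad y(w_i)\in K^+,\qquad x_j:=x'(w_j)\in K.$$
Comparing components, we find
$$\sum_I\lambda_i=\sum_J\lambda_j=\frac12,\qquad\sum_I\lambda_iw_i=\sum_J\lambda_jw_j.$$
Since $v\perp q$, the inequality $\langle x'(w_j),y(w_i)\rangle\ge0$ says that $\langle w_i,w_j\rangle\le0$. The two equal vector sums must therefore vanish. This requires $|I|\ge2$ and $|J|\ge2$, so $n\ge4$. It also gives
$$b:=\sum_{i\in I\cup J}\lambda_ix_i=\frac{cs\sigma}a\,m.$$

Averaging over all choices of signs, we find a vector $b'=\sum_{I\cup J}\pm\lambda_ix_i$ such that
$$\|b'\|^2\ge\sum_{I\cup J}\lambda_i^2\|x_i\|^2\ge\frac{cs^2}{an}.$$
Both $b+b'$ and $b-b'$ belong to $K$. Hence
$$\|b\|^2-\|b'\|^2\ge-a\|b+b'\|\,\|b-b'\|\ge-a\big(\|b\|^2+\|b'\|^2\big),$$
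that is, $\sigma^2\|b'\|^2\le s^2\|b\|^2$. Substitution gives $n\ge a/(cs^2)=2a/(c(1+a))$. □

## 5. Proof of Theorem 1 and its consequences

*Proof of Theorem 1.* Lemma 2 shows that $\pm e\notin K$, so $K+\mathbb Re$ is closed. Part (a) is then Proposition 1. Part (b) follows from (a) and Lemma 3. Part (c) follows from Lemma 4, since $a>1/2$.

For (d), we use a cone of the same type as in [3, Proposition 5], but we must rule out every line. Fix $w\in W\cap S_H$, and let $K$ be generated by $u$, $v$ and $x(w)$. One checks on these generators that $y(w)\in K^+$.

Each $x\in K$ has $x_E\in\mathrm{cone}\{u,v\}$ and $x_W\in\mathbb R_+w$. Thus unit vectors $x,\tilde x\in K$ satisfy
$$\langle x,\tilde x\rangle\ge\langle x_E,\tilde x_E\rangle\ge-a\|x_E\|\,\|\tilde x_E\|\ge-a,$$
with equality throughout only if $\{x,\tilde x\}=\{u,v\}$. So $K$ has maximal angle $\theta$, and its antipodal pair is unique up to order.

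By (1), $\rho(K)=\sigma$. Suppose that $d_K(z)\le\sigma$ for some $z\in S_H$. Then $\mathrm{dist}[\pm z,K]\le\sigma$, so there are unit vectors $x,\tilde x\in K$ with $\langle z,x\rangle\ge s$ and $\langle-z,\tilde x\rangle\ge s$. Consequently,
$$2s\le\langle z,x-\tilde x\rangle\le\|x-\tilde x\|\le2s.$$
The pair $(x,\tilde x)$ is therefore antipodal, and $z=\pm e$. But (5) and $\sigma<g$ give
$$2\langle e,x(w)+y(w)\rangle=2>1+\Phi_\sigma(x(w),y(w)),$$
contradicting Lemma 1. □

The behaviour of the outer radius changes between dimensions three and four.

**Corollary 1.**

(i) *For all $K\in\Xi(H)$, one has $\rho(K)\le\rho^{\rm out}(K)<\rho(K)+1/3$.*

(ii) *If $n\ge4$, the constant $1/3$ is optimal. There are cones $K_j$ with $\rho(K_j)\to0$ and $\rho^{\rm out}(K_j)\to1/3$, and $\rho^{\rm out}$ is not continuous on $\Xi(H)$.*

(iii) *If $n=3$, then $\rho^{\rm out}(K)\le2\rho(K)$ for all $K\in\Xi(H)$.*

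*Proof.* Let $\theta=\theta_{\max}(K)$. The two radii agree if $\theta\le2\pi/3$ or $\theta=\pi$. In the remaining range, (4) gives $g-\sigma\le cgs<cg<1/3$. This proves (i).

For (ii), let $\theta\to\pi$ in Theorem 1(b). A subsequence of the resulting cones converges to a nonpointed cone, at which $\rho^{\rm out}$ vanishes.

For (iii), let $2\pi/3<\theta<\pi$, fix an antipodal pair, and write $W=\mathbb Rw$ with $\|w\|=1$. Let $y_1$ and $y_2$ minimize and maximize $\langle w,\cdot\rangle$ on $K^+\cap S_H$. If $y_1\ne-y_2$, let $\Lambda$ be the shortest arc joining them. Otherwise $y_2=-y_1=w$ by Lemma 2, and we let $\Lambda$ be the half circle joining them through $m$. In either case, $\Lambda\subset K^+\cap z^\perp$ for some $z\in S_H$.

Given $y\in K^+\cap S_H$, choose $\tilde y\in\Lambda$ with $\tilde y_W=y_W$. The vectors $y_E,\tilde y_E$ have equal length and, by Lemma 2, lie in a sector of opening $\pi-\theta$. Hence $\langle y,\tilde y\rangle\ge a$, and $\mathrm{dist}[y,K^+\cap z^\perp]\le\sin\theta$. By (2), $d_K(z)\le\sin\theta\le2\sigma$. □

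## 6. Adding several lines

For $k>1$, we replace the antipodal pair by the contact points of a determinant maximization problem. The method is the one introduced by John [5] for extremal ellipsoids. We write $x\otimes y$ for the map $h\mapsto\langle y,h\rangle x$.

**Lemma 5.** *Let $L$ be a $k$-dimensional subspace, $P$ the orthogonal projector onto $L^\perp$, and $C$ a closed convex cone with $C\cap L=\{0\}$. There are a subspace $V$ with $\dim V\le n-k$ and a positive semidefinite operator $A$ on $L^\perp$ with $\operatorname{tr}A\le k$ such that*
$$(\mathrm{Id}+A)Py\in P(C\cap V)\qquad\forall y\in C.$$

*Proof.* Let $U=\operatorname{span}C$, $L_0=L\cap U$ and $k_0=\dim L_0$. If $k_0=0$, take $V=U$ and $A=0$.

Otherwise, call a linear map $Z:U\to L_0$ *admissible* if $\|Zy\|\le\|Py\|$ on $C$. The admissible maps form a compact set, because $C$ spans $U$. The set $C_1=\{y\in C:\|Py\|=1\}$ is compact, because $C\cap L=\{0\}$. Small multiples of the orthogonal projector onto $L_0$ are therefore admissible.

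Choose an admissible $Z$ maximizing $\det(Z|_{L_0})$. This determinant is positive, so $V=\ker Z$ has dimension $\dim U-k_0=\dim PU\le n-k$.

We claim that there are finitely many points $y_i$ in $C_2=\{y\in C_1:\|Zy\|=1\}$, and weights $\alpha_i>0$, such that
$$\sum\alpha_i\,Zy_i\otimes Zy_i=\mathrm{Id}_{L_0},\qquad\sum\alpha_i\,Zy_i\otimes Py_i=0.\tag{12}$$
If not, separate $(\mathrm{Id}_{L_0}/k_0,0)$ strictly from the convex hull of the pairs $(Zy\otimes Zy,\,Zy\otimes Py)$, $y\in C_2$. After subtracting a multiple of the identity, we obtain linear maps $X:L_0\to L_0$ and $Y:L^\perp\to L_0$ with
$$\operatorname{tr}X>0,\qquad\langle XZy+YPy,Zy\rangle<0\quad\forall y\in C_2.$$
By compactness of $C_1$, the map $Z+t(XZ+YP)$ is admissible for small $t>0$. Its restriction to $L_0$ is $(\mathrm{Id}+tX)Z|_{L_0}$, which has a larger determinant. This contradiction proves (12).

Put $A=\sum\alpha_i\,Py_i\otimes Py_i$. Taking traces in (12) gives $\operatorname{tr}A=\sum\alpha_i=k_0$. The function $\|P\cdot\|^2-\|Z\cdot\|^2$ is nonnegative on $C$ and vanishes at $y_i$. Differentiating at $y_i$ in a direction $y\in C$ gives
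$$t_i:=\langle Py_i,Py\rangle-\langle Zy_i,Zy\rangle\ge0.$$
So $\tilde y=y+\sum\alpha_it_iy_i$ lies in $C$. By (12), $Z\tilde y=0$ and $P\tilde y=(\mathrm{Id}+A)Py$. □

*Proof of Theorem 2.* (a) Put $d=\rho_k(K)$ and $\gamma=k/(k+2)$. We may assume $d<1/2$. There is a $k$-dimensional subspace $L$ whose unit vectors are all within distance $d$ of $K$. With $P$ as above, it follows that
$$\|y-Py\|\le d\|y\|\qquad\forall y\in C:=K^+.$$
Apply Lemma 5. The spectrum of $\mathrm{Id}+A$ lies in $[1,k+1]$, so
$$\Big\|\mathrm{Id}-\frac2{k+2}(\mathrm{Id}+A)\Big\|\le\gamma.$$
Hence the angle between a nonzero $h\in L^\perp$ and $(\mathrm{Id}+A)h$ has cosine at least $\chi=\sqrt{1-\gamma^2}$. (This is the Kantorovich inequality.)

For each unit vector $y\in C$, Lemma 5 thus provides a unit vector $\tilde y\in C\cap V$ with
$$\langle y,\tilde y\rangle\ge\chi(1-d^2)-d^2\ge\chi-2d^2.$$
Therefore
$$\mathrm{dist}[y,C\cap V]^2\le1-\big(\max\{\chi-2d^2,0\}\big)^2\le\gamma^2+4d^2.$$
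Since $\dim V^\perp\ge k$, formula (2) completes the proof.

(b) Identify $H$ with $\mathbb R\times L\times F$. Here $L$ is the zero-sum hyperplane of $\mathbb R^{k+1}$, and $F=F_0\times\dots\times F_k$ with every $F_j$ nonzero. Let $R=(k+1)^{1/4}$. For a point $(t,\ell,w)$, put
$$t_j=\frac t{k+1}+\frac{\ell_j}\varepsilon\qquad(0\le j\le k),$$
so that $\sum t_j=t$. Define the closed convex cone
$$C_\varepsilon=\{(t,\ell,w):t_j\ge0\ \text{ and }\ \|w_j\|^2\le R^2t\,t_j\ \text{ for }0\le j\le k\},$$
and let $K_\varepsilon=C_\varepsilon^+$. The orthogonal projector $P$ onto $\mathbb R\times F$ maps $C_\varepsilon$ onto the circular cone $D=\{(t,w):\|w\|\le Rt\}$.

On $C_\varepsilon$ we have $\|\ell\|\le\varepsilon t$. The unit vectors of $L$ are thus within distance $\varepsilon$ of $K_\varepsilon$. Every cluster point of $K_\varepsilon$ as $\varepsilon\downarrow0$ contains $L$, and compactness gives $\rho_k(K_\varepsilon)\to0$.

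Let $V$ be any subspace of dimension $n-k$, and put $S=C_\varepsilon\cap V$. Fix $b\in\,]1/R,R[$. We claim that the closed convex cone $PS$ misses some point $(1,w)$ with $\|w\|=b$.

Suppose not. Then $P$ maps $V$ onto $\mathbb R\times F$, hence bijectively. For $w\in F_j$ with $\|w\|=b$, the preimages in $V$ of $(1,\pm w)$ both satisfy $t_j\ge b^2/R^2$. So does their midpoint, which is the preimage of $(1,0)$ and does not depend on $j$. Summing over $j$ gives $1\ge(k+1)b^2/R^2=R^2b^2>1$, which is absurd.

By separation, some unit vector $h\in\mathbb R\times F$ is nonpositive on $PS$ and makes an angle less than $\pi/2+\arctan b$ with the axis of $D$. So $D$ contains a unit vector whose inner product with $h$ is at least $\sin(\arctan R-\arctan b)$. Lift this vector to $y\in C_\varepsilon$. Then $\|y\|\le\sqrt{1+\varepsilon^2}$ and $\mathrm{dist}[y,S]\ge\langle h,y\rangle$. Letting $b\downarrow1/R$, we obtain
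$$\delta(C_\varepsilon,S)\ge\frac1{\sqrt{1+\varepsilon^2}}\cdot\frac{R^2-1}{R^2+1}.$$
Since $V$ was arbitrary, the result follows from (2). □

## 7. Concluding remarks

Theorem 1 determines the largest possible outer radius for each maximal angle when the dimension is unrestricted. It determines the least dimension in which this value occurs up to a constant factor, and shows that this dimension is exactly four when $-1<\cos\theta\le-3/4$. For a fixed dimension and an angle just above 120 degrees, we know that the outer radius can exceed $\rho$ (if $n\ge3$) and that it stays strictly below $g(\theta)$. We have not computed its largest value there.

For subspaces, consider
$$\gamma_k=\lim_{\varepsilon\downarrow0}\ \sup\{\rho_k^{\rm out}(K):\rho_k(K)\le\varepsilon\},$$
where the supremum runs over cones in all finite dimensions $n>k$. Corollary 1 gives $\gamma_1=1/3$, and Theorem 2 gives
$$\frac2{k+2}\le1-\gamma_k\le\frac2{\sqrt{k+1}+1}.$$
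The exact value of $\gamma_k$ for $k\ge2$, and the order of $1-\gamma_k$, are left open.

## References

1. Iusem, A., Seeger, A.: On pairs of vectors achieving the maximal angle of a convex cone, Mathematical Programming **104** (2005), 501-523.
2. Iusem, A., Seeger, A.: Measuring the degree of pointedness of a closed convex cone: a metric approach, Mathematische Nachrichten **279** (2006), 599-618.
3. Iusem, A., Seeger, A.: Computing the radius of pointedness of a convex cone, Mathematical Programming **111** (2008), 217-241.
4. Iusem, A., Seeger, A.: Antipodality in convex cones and distance to unpointedness, Applied Mathematics Letters **21** (2008), 1018-1023.
5. John, F.: Extremum problems with inequalities as subsidiary conditions, in *Studies and Essays Presented to R. Courant on his 60th Birthday*, Interscience, New York, 1948, 187-204.
6. Lassak, M.: Spherical geometry – a survey on width and thickness of convex bodies, arXiv:2012.13652.
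7. Walkup, D.W., Wets, R.J.-B.: Continuity of some convex-cone-valued mappings, Proceedings of the American Mathematical Society **18** (1967), 229-235.
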